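# A martingale proof of the oracle inequalities for mean and volatility estimation in (auto-)regressive models

Claude

*Autonomous unpublished manuscript*

## Abstract

Comte and Rozenholc (2002) obtained oracle inequalities for penalized least squares estimators of the mean and variance functions of a $\beta$-mixing (auto-)regression, with random penalties and a noise having finitely many moments. We prove both inequalities by one elementary argument. A Gaussian average of an exponential supermartingale replaces the empirical process bound on which their proof rests, and the Cauchy–Schwarz and Chebyshev inequalities suffice for the random penalty. The required number of moments no longer depends on the number of models. We also correct the normalization of a constant in the penalty.

**Keywords.** Model selection, Least squares, Autoregression, Variance estimation, Self-normalized martingales.

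*Mathematics Subject Classification.* Primary 62G08, Secondary 62M10, 60G42.

## 1 Introduction

### 1.1 Presentation of the problem

Consider stationary observations from the model

$$Y_i=b(X_i)+\sigma(X_i)\varepsilon_{i+1},\qquad i=1,\dots,n. \tag{1.1}$$

The choice $Y_i=X_{i+1}$ gives a heteroscedastic autoregression. We identify a function $t$ with the vector $(t(X_i))_{i\le n}$ and write

$$\langle y,z\rangle_n=\frac1n\sum_{i=1}^n y_iz_i,\qquad \|y\|_n^2=\langle y,y\rangle_n,\qquad \|t\|_\mu^2=\int t^2d\mu,$$

where $\mu$ is the law of $X_1$.

Comte and Rozenholc (2002), called CR below, estimate $b$ and then $\sigma^2$ by least squares on a linear space selected from the data. Their main results, Theorems 3.1 and 3.2, compare the risk in $\|\cdot\|_n$ with the best sum of bias and variance available in the collection of spaces. Our purpose is to prove these two theorems more simply.

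The difficulty is the following. Let $\xi_i$ be the noise and $v$ its variance. Let $\varphi$ be the vector formed by a $\mu$-orthonormal basis of one of the spaces, with $|\varphi|^2\le L$ and $L$ proportional to the dimension. The martingale

$$Z=n^{-1/2}\sum_{i=1}^n\xi_i\,\varphi(X_i) \tag{1.2}$$

clearly satisfies $\mathbb E|Z|^2\le vL$. What is needed is that, for $c>1$, the quantities $\mathbb E(|Z|^2-cvL)_+$ be summable over the collection, after discarding one rare event.

Whatever the tails of the noise, $Z$ is sub-Gaussian relative to a random matrix

$$W=\frac1n\sum_{i=1}^n w_i\,\varphi(X_i)\varphi(X_i)^{\top}, \tag{1.3}$$

where the weights $w_i$ resemble $\xi_i^2$ and are the same for all spaces. The trace of $W$ is of order $L$. By Cauchy–Schwarz, its largest eigenvalue is at most of order $\sqrt L\,\|w\|_n$. This gives a tail of order $\exp(-\mathrm{const}\cdot\sqrt L)$, which beats any polynomial number of spaces. The heavy tails enter only through the two averages of $w_i$ and $w_i^2$, and Chebyshev's inequality controls these once for the whole collection.

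### 1.2 Some bibliographic remarks

The closest earlier proof is that of CR, which extends the homoscedastic analysis of Baraud, Comte and Viennet (2001a). It takes three things from that paper: a coupling of noise and design with independent blocks, a comparison of the empirical and theoretical norms, and a moment bound for the supremum of the blocked empirical process. The last of these goes back, through Baraud (2000), to Talagrand's inequality. CR then control the random penalties in two further lemmas, by repeated use of Rosenthal's inequality. None of these results is used here.

Baraud, Comte and Viennet (2001b) exploit the martingale structure, but for sub-Gaussian errors. Caron Parte, Dedecker and Michel (2026) allow very general designs. Their noise is centered Gaussian given the whole design, which excludes autoregression.

Our tools are known. The supermartingale is due to Delyon (2009), who refined Bercu and Touati (2008). Its vector form is recorded in Whitehouse, Wu and Ramdas (2023). Gaussian averaging is the method of mixtures, see de la Peña, Klass and Lai (2009) and Abbasi-Yadkori, Pál and Szepesvári (2011). Treating the noise by martingales and the design separately is the approach of Simchowitz et al. (2018) and Ziemann and Tu (2022). Self-normalized bounds serve other adaptive procedures in Delattre and Gaïffas (2010) and Kurisu, Fukami and Koike (2022).

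We have not found elsewhere the use of a mixture of variance of order $L^{-1/2}$ to sum over models under a fixed moment condition. The same goes for the short treatment of the penalty and the handling of badly sampled cells in Lemma 4.1.

Section 2 gives the assumptions and the estimators, Section 3 the theorems, and Section 4 the proofs. Section 5 contains a counterexample concerning the normalization of the penalty.

## 2 The estimation procedure

### 2.1 Assumptions on the linear spaces

The functions are estimated on a compact set $A$, and we write $g_A=g\mathbf 1_A$. Step $k\in\{1,2\}$ uses a collection $(S_m^{(k)})_{m\in\mathcal M_n^{(k)}}$ of linear spaces of functions vanishing outside $A$, of dimensions $D_m^{(k)}\ge1$. We omit $k$ when possible. The following conditions hold with constants independent of $n$.

**H1** For all $m,m'$ and all $t\in S_m+S_{m'}$, $\ \|t\|_\infty^2\le\Phi_k^2\,(D_m+D_{m'})\,\|t\|_\mu^2$.

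**H2** $\sum_m D_m^{-a}\le\Sigma$ for some $a\ge0$.

**H3** Either $D_m\le K\sqrt n/\ln n$ for all $m$; or $D_m\le Kn/\ln^2n$ for all $m$, $A=[0,1]$, and the spaces belong to one of two families:

- **(P)** piecewise polynomials of degree less than $r$ on regular partitions, dyadic or not;
- **(W)** the multiresolution spaces of a wavelet basis of Cohen, Daubechies and Vial (1993).

The constant $K$ is arbitrary. By H2 and H3, $|\mathcal M_n|\le\Sigma\max_mD_m^a$ is at most polynomial in $n$.

**Comment.** CR state their version (2.9) of H1 with the Lebesgue norm. Just before their (5.33), however, they apply it with the same constant to a $\mu$-orthonormal basis. The constant used in their proof is therefore that of H1.

The Lebesgue condition with constant $\Phi_0$ implies H1 with $\Phi_k^2=\Phi_0^2/h_0$, where $h_0$ is given in A4 below. Hence every collection admitted by their theorems is covered here. If $\Phi_0$ is kept in the penalty, our condition $\kappa>1$ reads $\kappa>1/h_0$. Some such correction is unavoidable: Section 5 shows that no universal $\kappa$ works with $\Phi_0$.

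### 2.2 Assumptions on the model

The $\varepsilon_i$ are i.i.d. with $\mathbb E\varepsilon_1=\mathbb E\varepsilon_1^3=0$ and $\mathbb E\varepsilon_1^2=1$. The variable $\varepsilon_{i+1}$ is independent of $\mathcal F_i=\sigma(X_j,\varepsilon_j:j\le i)$. As in CR, we assume:

**A1** $(X_i,Y_i)$ is strictly stationary, with mixing coefficients $\beta_q\le Me^{-\theta q}$, $\theta>0$.

**A2(p)** $Y_1$, $b(X_1)$, $\sigma(X_1)$ and $\varepsilon_1$ have finite moments of order $p$.

**A3** $b$ and $\sigma$ are bounded on $A$.

**A4** $\mu$ has a density which lies between $h_0>0$ and $h_1<\infty$ on $A$.

For an autoregression, A1 just says that $(X_i)$ is stationary and geometrically $\beta$-mixing.

### 2.3 First step

Choose any deterministic $m_n\in\mathcal M_n^{(1)}$ and put

$$\hat r_n^2=\min_{t\in S^{(1)}_{m_n}}\|Y-t\|_n^2,\qquad \mathrm{pen}^{(1)}(m)=\kappa\,\Phi_1^2\,\hat r_n^2\,\frac{D_m^{(1)}}n.$$

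The estimator $\tilde b$ is obtained by minimizing $\|Y-t\|_n^2+\mathrm{pen}^{(1)}(m)$ over $m\in\mathcal M_n^{(1)}$ and $t\in S_m^{(1)}$.

### 2.4 Second step

Choose any deterministic $m_n\in\mathcal M_n^{(2)}$ and put

$$\hat s_n^2=\min_{t\in S^{(2)}_{m_n}}\|Y^2-t\|_n^2,\qquad \mathrm{pen}^{(2)}(m)=\kappa\,\Phi_2^2\,\hat s_n^2\,\frac{D_m^{(2)}}n.$$

The estimator $\tilde\sigma^2$ is obtained by minimizing $\|Y^2-\tilde b^2-t\|_n^2+\mathrm{pen}^{(2)}(m)$ over $m\in\mathcal M_n^{(2)}$ and $t\in S_m^{(2)}$.

## 3 The theoretical results

The constants $C$ and $C'$ depend on $\kappa$ only, so they are universal once $\kappa$ is fixed.

The letter $R$ denotes constants that do not depend on $n$ or $m$. They may depend on $\kappa$, on the constants, bounds and moments in Sections 2.1 and 2.2, on the family in H3, and on the noise variance $v$ defined in Section 4.

### 3.1 Estimation of the mean

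Let $b_m$ be the $\mathbb L_2(A,dx)$-projection of $b_A$ on $S_m^{(1)}$.

**Theorem 3.1** *Assume H1–H3 for the first collection, A1, A2(8), A3 and A4. For every $\kappa>1$,*

$$\mathbb E\|b_A-\tilde b\|_n^2\le C\inf_{m\in\mathcal M_n^{(1)}}\left(\|b_A-b_m\|_\mu^2+\Phi_1^2\big(\|b\|_\mu^2+\|\sigma\|_\mu^2\big)\frac{D_m^{(1)}}n\right)+\frac Rn.$$

**Comments. 1.** Besides $p\ge8$, CR require $p\ge2(1+a)$, and $p>6+4b_1$ when $|\mathcal M_n|=O(n^{b_1})$. They also require $D_{m_n}\le n^{1/2-2/p}$. These three conditions are not needed.

**2.** The factor $\Phi_1^2$ is missing from the printed statement of CR's Theorem 3.1. It is present in the bound (5.35) that they prove, and in their Theorem 3.2. Likewise, their remainder depends on $h_0$, $h_1$, the mixing rate and $\|\sigma\|_\mu$ through their proof.

**3.** For $\kappa=8$ the proof gives $C=48$.

### 3.2 Estimation of $\sigma^2$

Let $\sigma_m^2$ be the $\mathbb L_2(A,dx)$-projection of $\sigma_A^2$ on $S_m^{(2)}$. Put $m_4=\mathbb E(\varepsilon_1^2-1)^2$ and

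$$S^2=\|b^2+\sigma^2\|_\mu^2+4\|b\sigma\|_\mu^2+m_4\|\sigma^2\|_\mu^2=\mathbb EY_1^4.$$

**Theorem 3.2** *Assume H1–H3 for the second collection, A1, A2(16), A3 and A4. For every $\kappa>1$,*

$$\mathbb E\|\sigma_A^2-\tilde\sigma^2\|_n^2\le C\inf_{m\in\mathcal M_n^{(2)}}\left(\|\sigma_A^2-\sigma_m^2\|_\mu^2+\Phi_2^2S^2\frac{D_m^{(2)}}n\right)+\frac Rn+C'\,\mathbb E\|b_A^2-\tilde b^2\|_n^2.$$

**Comment.** Of the conditions (3.23) and (3.24) of CR, only $p\ge16$ remains.

## 4 Proofs

We use four classical facts.

- **(F1)** If $V,V'$ are measurable for two $\sigma$-fields with mixing coefficient $\beta$, then $|\mathrm{Cov}(V,V')|\le12\beta^{1/2}(\mathbb EV^4\,\mathbb EV'^4)^{1/4}$ (Davydov, 1968).
- **(F2)** The average of $N$ i.i.d. variables with values in $[0,L]$ and mean $1$ differs from $1$ by more than $\delta\in(0,1)$ with probability at most $2e^{-\delta^2N/(3L)}$ (Chernoff's bound).
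- **(F3)** The unit sphere of $\mathbb R^d$ has a subset of at most $9^d$ points on which the absolute value of any quadratic form reaches at least half its maximum over the sphere (Vershynin, 2012, Lemmas 5.2 and 5.4).
- **(F4)** If a function of $N$ independent variables changes by at most $2$ when one variable is changed, it exceeds its mean by $x>0$ with probability at most $e^{-x^2/(2N)}$ (McDiarmid, 1989).

### 4.1 Proof of Theorems 3.1 and 3.2

Take $k=1$ for the first theorem and $k=2$ for the second. Write

$$U_i=Y_i^k=f(X_i)+\xi_i,\qquad f=b\ \text{ if }k=1,\qquad f=b^2+\sigma^2\ \text{ if }k=2.$$

In both cases $\mathbb E(\xi_i\mid\mathcal F_i)=0$, and $U_i$ and $\xi_i$ have eight moments. Put $v=\mathbb E\xi_1^2=\mathbb E(U_1\xi_1)$ and $\Phi=\Phi_k$, and let $\hat v$ stand for $\hat r_n^2$ or $\hat s_n^2$. We assume $v>0$. Otherwise $\xi=0$, and (4.7) below follows at once from (4.6).

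Call an event *typical* if its complement has probability at most $R/n$. By (F1), the average of $h(X_i,Y_i)$ has variance at most $R/n$ whenever $h(X_1,Y_1)$ has four moments. By Chebyshev's inequality, it typically lies within any fixed distance of its mean. Since $x\le v+1+(x-v)^2$ for all $x$, every typical event $\Omega$ satisfies

$$\mathbb E\big(\|\xi\|_n^2\mathbf 1_{\Omega^c}\big)\le(v+1)\,\mathbb P(\Omega^c)+\mathrm{Var}\,\|\xi\|_n^2\le R/n. \tag{4.4}$$

Fix $m\in\mathcal M_n$. For $m'\in\mathcal M_n$ set

$$T_{m'}=S_m+S_{m'},\qquad L_{m'}=\Phi^2(D_m+D_{m'}),\qquad \chi_{m'}=\sup_{t\in T_{m'},\ \|t\|_n\le1}\langle t,\xi\rangle_n.$$

Note that $\chi_{m'}\le\|\xi\|_n$. Everything follows from the next bound, proved in Section 4.2.

**Proposition 4.1** *For every $c>1$, the variable $\Delta=\max_{m'}\big(\chi_{m'}^2-cvL_{m'}/n\big)_+$ satisfies $\mathbb E\Delta\le R/n$, with $R$ depending also on $c$.*

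We apply it with $c=\kappa^{1/3}$.

*The penalty.* Let $\hat u$ be the least squares fit of $U$ in $S_{m_n}$. Then $\hat v=\|U-\hat u\|_n^2\le\|U\|_n^2$, so $\mathbb E\hat v\le\mathbb EU_1^2$. In the other direction,

$$\sqrt{\hat v}\,\|\xi\|_n\ \ge\ \langle U-\hat u,\xi\rangle_n\ \ge\ \langle U,\xi\rangle_n-\|U\|_n\,\chi_{m_n}. \tag{4.5}$$

The variables $\|\xi\|_n^2$, $\langle U,\xi\rangle_n$, $\|U\|_n^2$ and $\chi_{m_n}^2$ typically lie within any fixed distance of $v$, $v$, $\mathbb EU_1^2$ and $0$. For the last one, use Proposition 4.1, Markov's inequality and $L_{m_n}/n\le R/\ln^2n$. So (4.5) shows that $\{\hat v\ge v/c\}$ is typical.

*The selection.* Let $g$ be any random vector. Let $(\hat m,\tilde g)$ minimize $\|g+\xi-t\|_n^2+\mathrm{pen}(m')$ over $m'$ and $t\in S_{m'}$. For $t\in S_m$ put $x=\|g_A-\tilde g\|_n$ and $y=\|g_A-t\|_n$. Compare the criterion at $(\hat m,\tilde g)$ and at $(m,t)$. Since $\tilde g$ and $t$ vanish outside $A$, and $\tilde g-t\in T_{\hat m}$, expanding the squares gives

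$$x^2\le y^2+2(x+y)\chi_{\hat m}+\mathrm{pen}(m)-\mathrm{pen}(\hat m). \tag{4.6}$$

We have

$$2(x+y)\chi_{\hat m}\le\frac{2x^2}{c+1}+\frac{2y^2}{c-1}+c\chi_{\hat m}^2.$$

On $\{\hat v\ge v/c\}$,

$$c\chi_{\hat m}^2\le c^3\hat vL_{\hat m}/n+c\Delta=\mathrm{pen}(m)+\mathrm{pen}(\hat m)+c\Delta.$$

On the complement we use $\chi_{\hat m}\le\|\xi\|_n$ and (4.4). With $C_0=(c+1)/(c-1)$, taking expectations in (4.6) yields

$$\mathbb E\|g_A-\tilde g\|_n^2\le C_0^2\,\mathbb E\|g_A-t\|_n^2+2\kappa C_0\,\Phi^2\,\mathbb E(U_1^2)\frac{D_m}n+\frac Rn. \tag{4.7}$$

For Theorem 3.1, take $g=b$ and $t=b_m$. Then $\tilde g=\tilde b$ and $\mathbb EU_1^2=\|b\|_\mu^2+\|\sigma\|_\mu^2$.

For Theorem 3.2, take $g=\sigma^2+b^2-\tilde b^2$ and $t=\sigma_m^2$. Then $\tilde g=\tilde\sigma^2$ and $\mathbb EU_1^2=S^2$. Since $g_A-\sigma_A^2=b_A^2-\tilde b^2$, the triangle inequality on each side of (4.7) gives the result. $\square$

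### 4.2 Proof of Proposition 4.1

As $\mathbb E\Delta\le v$, we may assume that $n$ exceeds any given constant. Put $\rho=c^{1/7}$. We need one lemma on the design, proved in Section 4.3.

**Lemma 4.1** *There are a constant $H$ and a typical event on which, for every $m'$:*

*(a) $\|t\|_n\le H\|t\|_\mu$ for all $t\in T_{m'}$;*

*(b) there is a set $B\subset A$ with $\|\mathbf 1_B\|_n\le L_{m'}/(n\ln n)$ such that each $t\in T_{m'}$ coincides outside $B$ with some $t'\in T_{m'}$ satisfying $\|t'\|_\mu\le\rho\|t\|_n$.*

Unless a dimension exceeds $n/\ln^3n$, this is the usual equivalence of norms, with $B=\emptyset$ and $t'=t$.

Define

$$w_i=\tfrac13\big(\xi_i^2+2\,\mathbb E(\xi_i^2\mid\mathcal F_i)\big)\mathbf 1_A(X_i).$$

This is a function of $(X_i,Y_i)$ with four moments and mean at most $v$. By A3, $w_i^2\le R(1+\varepsilon_{i+1}^{4k})$, and these upper bounds are i.i.d. with finite variance. After enlarging $H$, Chebyshev's inequality therefore gives a typical event $\Omega$ on which (a) and (b) hold together with

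$$\frac1n\sum_iw_i\le\rho v,\qquad\|w\|_n\le H.$$

Fix $m'$ and drop it from the notation. Let $\varphi$ be the vector of a $\mu$-orthonormal basis of $T$. By H1, $|\varphi|^2\le L$. Define $Z$ and $W$ by (1.2) and (1.3).

*The Gaussian average.* For all real $x$,

$$e^{x-x^2/6}\le1+x+x^2/3.$$

Indeed, $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and has derivative $x^3/(3x^2+9x+9)$.

Apply this to $d_i=n^{-1/2}\xi_i\,u^\top\varphi(X_i)$, for a fixed vector $u$. Since $\mathbb E(d_i\mid\mathcal F_i)=0$,

$$\mathbb E\Big[\exp\Big(d_i-\tfrac16d_i^2-\tfrac13\mathbb E(d_i^2\mid\mathcal F_i)\Big)\Bigm|\mathcal F_i\Big]\le1.$$

Successive conditioning gives $\mathbb E\exp(u^\top Z-\frac12u^\top Wu)\le1$. Integrating in $u$ against $\mathcal N(0,\lambda I)$, we get for every $\lambda>0$

$$\mathbb E\Big[\det(I+\lambda W)^{-1/2}\exp\Big(\frac\lambda2Z^\top(I+\lambda W)^{-1}Z\Big)\Big]\le1. \tag{4.8}$$

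*The choice of $\lambda$.* On $\Omega$ we have $\operatorname{tr}W\le\rho vL$. For a unit vector $u$ and $t=u^\top\varphi$, we also have

$$u^\top Wu=\langle t^2,w\rangle_n\le\|t\|_\infty\|t\|_n\|w\|_n\le H^2\sqrt L.$$

Take $\lambda=(\rho-1)/(H^2\sqrt L)$. On $\Omega$, the eigenvalues of $I+\lambda W$ are then at most $\rho$, and its determinant is at most $e^{\lambda\operatorname{tr}W}\le e^{\lambda\rho vL}$. With $\alpha=\lambda/(2\rho)$, (4.8) implies

$$\mathbb E\big[e^{\alpha(|Z|^2-\rho^2vL)}\mathbf 1_\Omega\big]\le1.$$

Now $x_+\le e^{\alpha x}/\alpha$, and $\alpha$ is a constant multiple of $L^{-1/2}$. Hence

$$\mathbb E\big[(|Z|^2-\rho^3vL)_+\mathbf 1_\Omega\big]\le\alpha^{-1}e^{-\alpha(\rho^3-\rho^2)vL}\le RL^{-a}. \tag{4.9}$$

*From $Z$ to $\chi$.* On $\Omega$, let $t\in T$ with $\|t\|_n\le1$. By (a) and (b),

$$\langle t,\xi\rangle_n=\langle t',\xi\rangle_n+\langle t-t',\xi\mathbf 1_B\rangle_n\le\frac{\rho|Z|}{\sqrt n}+(1+\rho H)\|\xi\mathbf 1_B\|_n.$$

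Moreover $\|\xi\mathbf 1_B\|_n^2\le3\|w\|_n\|\mathbf 1_B\|_n\le3HL/(n\ln n)$. It follows that $n\chi^2\le\rho^3|Z|^2+RL/\ln n$. Since $c=\rho^7$, for large $n$ we obtain

$$n\chi^2-cvL\le\rho^3\big(|Z|^2-\rho^3vL\big)\quad\text{on }\Omega.$$

Summing (4.9) over $m'$, with $L_{m'}\ge\Phi^2D_{m'}$ and H2, gives $\mathbb E(\Delta\mathbf 1_\Omega)\le R/n$. On $\Omega^c$, use $\Delta\le\|\xi\|_n^2$ and (4.4). $\square$

### 4.3 Proof of Lemma 4.1

Again we may take $n$ large. Let $q=\lceil2\theta^{-1}\ln n\rceil$, and split $X_1,\dots,X_n$ into $q$ subsamples according to the index modulo $q$. Each has a size $N$ of order $n/\ln n$.

By induction from the definition of $\beta_q$, the law of a subsample is within total variation distance $N\beta_q$ of $\mu^{\otimes N}$ (as in Yu, 1994). These errors sum to $n\beta_q\le M/n$. So a property that holds for an i.i.d. $N$-sample with probability $1-O(n^{-2})$ typically holds for all subsamples at once. The probabilities below refer to an i.i.d. $N$-sample, with empirical norm $\|\cdot\|_N$.

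Call a linear space $V$ *balanced* if $\rho^{-1}\|t\|_\mu^2\le\|t\|_N^2\le\rho\|t\|_\mu^2$ on $V$. Suppose that $\|t\|_\infty^2\le L\|t\|_\mu^2$ on $V$. Applying (F3) to the form $\|t\|_N^2-\|t\|_\mu^2$, and then (F2), gives

$$\mathbb P(V\text{ is not balanced})\le2\cdot9^{\dim V}e^{-c_1N/L},\qquad c_1=(1-1/\rho)^2/12. \tag{4.10}$$

The square $\|t\|_n^2$ is a convex combination of the squared norms of the subsamples. Therefore, if $T=T_{m'}$ is balanced for every subsample, (a) and (b) hold with $B=\emptyset$ and $t'=t$.

*General collections.* Here $\dim T=O(\sqrt n/\ln n)$, while $N/L_{m'}\ge\sqrt n/R$. The bound (4.10) is thus smaller than any power of $1/n$, and a union bound over $m'$ concludes.

*Families (P) and (W).* We cut $[0,1]$ into $J\le\max(D_m,D_{m'})$ equal cells. This is done so that, for a constant integer $s$ and each cell $I$, the space $V_I=\{t\mathbf 1_I:t\in T\}$ satisfies

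$$\dim V_I\le s,\qquad\|t\|_\infty^2\le sJ\|t\|_\mu^2\ \text{ on }V_I. \tag{4.11}$$

For (P), take the cells of whichever partition has more intervals. The space $T$ is spanned by the functions $P\mathbf 1_{[0,x)}$, with $\deg P<r$ and $x$ a knot of either partition. Hence $V_I\subset T$ and $\dim V_I\le2r$, and H1 gives (4.11).

For (W), the spaces are nested, and we take $J=\dim T$. The scaling functions $\phi_j$ form an $\mathbb L_2(dx)$-orthonormal basis of $T$. Each has the form $\sqrt J\phi(Jx-l)$, with $l$ an integer and $\phi$ in a fixed finite set of bounded, compactly supported functions. After rescaling $I$, every $V_I$ therefore lies in one fixed finite dimensional space. Equivalence of norms on that space, together with A4, gives (4.11). We also take $s$ so large that each $\phi_j$ vanishes outside a block of $s$ consecutive cells.

Call $I$ *bad* if $V_I$ is not balanced. By (4.10), this has probability at most $Re^{-c_1N/(sJ)}$. If $J\le n/\ln^3n$, the bound is smaller than any power of $1/n$. A union bound over the cells and over all such $m'$ shows that typically no cell is bad for any subsample. Then $T$ is balanced.

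*The largest spaces.* There remains the range $n/\ln^3n<J\le Kn/\ln^2n$, where $N/J\ge c_2\ln n$ for some $c_2>0$. Bad cells may now occur, but they contain few observations, for two reasons.

- Each cell is bad with probability at most $Rn^{-2\eta}$, for some constant $\eta\in(0,1/4]$. Moving one point changes the number of bad cells by at most $2$. By (F4), this number exceeds $Jn^{-\eta}$ with probability at most $\exp(-\sqrt n/(8\ln^6n))$.
- The number $\nu$ of points in a given cell satisfies $\mathbb Ee^{\nu}\le e^{2h_1N/J}$. So for $H_0>2h_1$, we have $\mathbb P(\nu>H_0N/J)\le n^{-c_2(H_0-2h_1)}$.

Choose the constant $H_0$ large enough for a union bound over cells and models. Typically, for all $m'$ in this range, every cell then satisfies $\|\mathbf 1_I\|_n^2\le H_0/J$, and at most $qJn^{-\eta}$ cells are bad for some subsample. Let $B_0$ be the union of these bad cells. Summing over cells, with (4.11) for the first inequality, we get

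$$\|t\|_n^2\le sH_0\|t\|_\mu^2,\qquad\|t\mathbf 1_{B_0^c}\|_\mu^2\le\rho\|t\|_n^2\qquad(t\in T). \tag{4.12}$$

This proves (a). Let $B_l$ be the union of the cells lying within $ls$ cells of $B_0$. For fixed $l$ we have $\|\mathbf 1_{B_l}\|_n^2\le Rqn^{-\eta}$, whereas $L_{m'}/(n\ln n)\ge\Phi^2/\ln^4n$. So $B_l$ is small enough for (b). For (P), take $B=B_0$ and $t'=t\mathbf 1_{B_0^c}$.

For (W), we choose where to cut by averaging over layers, as in De Giorgi's slicing argument. Let $t_l$ be obtained from the expansion of $t$ by deleting the $\phi_j$ whose block has a cell in $B_l$. Then $t_l=t$ outside $B_{l+1}$. On $B_{l+1}$, only blocks contained in $E_l=B_{l+2}\setminus B_l$ contribute to $t_l$. Bessel's inequality for $t\mathbf 1_{E_l}$ gives $\int_{B_{l+1}}t_l^2\,dx\le\int_{E_l}t^2\,dx$, whence

$$\|t_l\|_\mu^2\le\|t\mathbf 1_{B_0^c}\|_\mu^2+\frac{h_1}{h_0}\|t\mathbf 1_{E_l}\|_\mu^2.$$

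Put $l_0=\lceil h_1/(h_0(\rho-1))\rceil$. The sets $E_0,E_2,\dots,E_{2l_0-2}$ are disjoint and lie outside $B_0$. For one of them, the right side is therefore at most $\rho\|t\mathbf 1_{B_0^c}\|_\mu^2$. By (4.12), (b) holds with $B=B_{2l_0}$ and $t'$ the corresponding $t_l$. $\square$

## 5 Appendix: the normalization of the penalty

This section is not used in the proofs. It shows that Theorem 3.1 fails for every fixed $\kappa>0$ if the Lebesgue constant $\Phi_0$ replaces $\Phi_1$ in the penalty.

Let $u=\max(1,4\kappa)$ and $A=[0,1]$. Consider the autoregression with standard Gaussian errors, $b=0$, $\sigma=u^2$ on $A$ and $\sigma=u$ elsewhere. Its only transition laws are $\mathcal N(0,u^4)$ and $\mathcal N(0,u^2)$. Doeblin's condition holds, and the stationary chain satisfies A1–A4 for every $p$. As $\mu$ is a mixture of these two laws, $\mu(A)\le1/u$. Hence

$$\mathbb E\hat r_n^2\le\|\sigma\|_\mu^2\le2u^3.$$

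Use two models: the constants on $A$, and the regular histograms with a fixed number $D\ge2$ of bins. Then $\Phi_0=1$. For large $n$, H2 and H3 hold with constants independent of $D$.

Let $\hat b_1$ and $\hat b_D$ be the two least squares fits, and put $Q_n=n(\|\hat b_D\|_n^2-\|\hat b_1\|_n^2)$. The larger model is selected whenever $Q_n>\kappa\hat r_n^2(D-1)$. So in all cases

$$n\|\tilde b\|_n^2\ge Q_n-\kappa\hat r_n^2(D-1).$$

By the ergodic theorem and the martingale central limit theorem, $Q_n/u^4$ converges in law to a chi-square variable with $D-1$ degrees of freedom. Fatou's lemma gives

$$\liminf_{n\to\infty}\,n\,\mathbb E\|b_A-\tilde b\|_n^2\ge(u^4-2\kappa u^3)(D-1)\ge\frac{u^4(D-1)}2.$$

The oracle inequality, evaluated at the smaller model, would bound the left side by $2Cu^3+R$, which does not depend on $D$. This is impossible for large $D$.
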